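# A Short Proof that Action Schemas Are Efficiently Learnable from a Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, complete proof of the theorem of Walsh and Littman (2008) that STRIPS action schemas can be learned from a teacher with $O(APm^n)$ plan-prediction mistakes. The proof rests on one identity: the operator their algorithm learns is the true operator, applied after forgetting the fluents never yet seen true before the action. The identity yields both the correctness of the learner's plans and an explicit mistake bound. We then show that a change of learner makes the argument shorter still. Planning with the union of all consistent models gives at most $3APm^n$ mistakes, with no special treatment of repeated parameters.

## Introduction

An *action schema* describes the preconditions and effects of an action for all choices of objects at once. The main theorem of Walsh & Littman (2008, Theorem 3) says that their algorithm, STRIPS-TraceLearn, learns such schemas with polynomially many mistakes if a teacher supplies solutions on request.

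Their proof sketch counts changes to three arrays maintained by five update rules. It asserts two facts: the learner's plans always work, and the learner could have solved any problem whose trace changes nothing. Completing the sketch as written takes an invariant for each array and a separate case analysis for replaying a trace.

We obtain both facts from one identity, proved by the distributive law. The mistake count then involves only the states in which actions were taken, and no effect lists. This proves the theorem for the original algorithm under the original assumptions (Theorem 1). An independent argument for a different learner removes a factor hidden in the $O(\cdot)$ (Theorem 2). We do not treat the source's other results, on raw experience and web services.

## Learning STRIPS Operators

We first fix the setting and review the closest arguments, and then prove the theorem.

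### STRIPS Operators

There are $P$ predicates of arity at most $n$ and $A$ actions of arity at most $m$, where $n$ and $m\ge1$ are constants. A *state* is a set of grounded fluents. Let $F_a$ be the set of fluents over the parameters of action $a$, so that $|F_a|\le Pm^n$. The schema of $a$ consists of three lists $\mathrm{PRE},\mathrm{ADD},\mathrm{DEL}\subseteq F_a$. Under an assignment $\sigma$ of objects to parameters, the action is *applicable* in state $s$ if $\mathrm{PRE}\sigma\subseteq s$, and it then leads to

$$s'=(s\cup \mathrm{ADD}\sigma)-\mathrm{DEL}\sigma .$$

A *model* assigns a schema to each action.

One object may fill several parameters. STRIPS-TraceLearn therefore learns a separate *action-version* for each pattern of equal parameters. A version merges the equal parameters in all three lists and is grounded only by distinct objects. Each action has at most $B_m$ versions, where the Bell number $B_m$ is a constant.

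For a version $a$, the map $f\mapsto f\sigma$ is one-to-one, so we can work with the *local state* $x=\{f\in F_a: f\sigma\in s\}$. The version requires $\mathrm{PRE}\subseteq x$ and replaces $x$ by

$$a(x)=(x\cup\mathrm{ADD})-\mathrm{DEL}.$$

All other grounded fluents are left alone. Enlarging a state preserves applicability and can only enlarge the successor. We call this property *monotonicity*.

### STRIPS Learning Problem

The true model is fixed and unknown, and states are fully observed. Each episode brings a set of objects, an initial state and a goal, all arbitrary. A goal is a conjunction of positive fluents, possibly existentially quantified, so it stays true when a state is enlarged.

The learner has a planner that is sound and complete for whatever model it is given. It may also query a *teacher*, which returns the states and actions of a correct plan (a *trace*) whenever one exists.

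**Definition 1** (after Walsh & Littman). *A* plan-prediction mistake (PPM) *is a wrong answer in an episode: either a plan that does not achieve the goal in the true model, or "no plan" when a correct plan exists.*

### Prior Work on STRIPS Learning

Learning preconditions from successful examples appears in Wang (1995). The underlying elimination method for conjunctions and its mistake bound are classical (Valiant 1984; Littlestone 1988), and our final count is that classical count. Walsh *et al.* (2010) place learning from a teacher in a general framework built on mistake-bound and KWIK learners.

The closest arguments are those for safe action models (Stern & Juba 2017; Juba, Le, & Stern 2021; Aineto & Scala 2024). In the notation below, these learners permit an action only when $L\subseteq x\subseteq U$, and they are proved exact on that interval. We owe the use of this interval to them. Enforcing $x\subseteq U$, however, takes negative preconditions, which the present language forbids. STRIPS-TraceLearn also acts outside the interval, where it can mispredict. Our identity covers both situations at once. The proofs below use no cited result.

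### STRIPS Learning with a Teacher

Algorithm 1 is the learner of Walsh and Littman, with its lists written in closed form.

> **Algorithm 1** STRIPS-TraceLearn
>
> In each episode:
>
> 1. For each version $a$, let $(x_i,y_i)$ be the local states before and after its occurrences in the stored traces. With the empty intersection read as $F_a$, set
> $$\widehat{\mathrm{PRE}}=\bigcap_i x_i,\qquad \widehat{\mathrm{ADD}}=\bigcup_i (y_i-x_i),\qquad \widehat{\mathrm{DEL}}=F_a-\bigcup_i y_i .$$
> 2. If the planner finds a plan with these lists, execute it.
> 3. Otherwise answer "no plan", query the teacher, and store any trace returned.

These are the lists accumulated by Rules 1, 2 and 5 of the source. Its other two rules only confirm the defaults: Rule 3 fires only for a fluent that is never true after the action, and Rule 4 only for one that the action never makes true.

For a version that has been observed, put $L=\bigcap_i x_i$ and $U=\bigcup_i x_i$. The learned precondition is $L$. It contains $\mathrm{PRE}$, because every observed step succeeded. Write $\hat a(x)$ for the learned successor of $x$.

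**Lemma 1.** *If $a$ has been observed and $L\subseteq x$, then $\hat a(x)=a(x\cap U)$.*

*Proof.* Since $y_i=(x_i\cup\mathrm{ADD})-\mathrm{DEL}$, we have $\widehat{\mathrm{ADD}}=(\mathrm{ADD}-\mathrm{DEL})-L$ and $\bigcup_i y_i=(U\cup\mathrm{ADD})-\mathrm{DEL}$. Using $L\subseteq x$ and then distributivity,

$$\hat a(x)=(x\cup\widehat{\mathrm{ADD}})\cap\bigcup_i y_i=\big((x\cup\mathrm{ADD})\cap(U\cup\mathrm{ADD})\big)-\mathrm{DEL}=a(x\cap U).\qquad\square$$

**Theorem 1.** *Every plan returned by STRIPS-TraceLearn is correct, and the algorithm makes at most $B_mA(Pm^n+1)=O(APm^n)$ PPMs.*

*Proof.* Whenever a learned action is applicable, so is the true one, and $\hat a(x)\subseteq a(x)$. For an observed version this follows from Lemma 1. An unobserved version requires all of $F_a$ and predicts $\hat a(x)=\emptyset$. By monotonicity and induction along a returned plan, every action succeeds and the real state contains the predicted one. The plan therefore reaches the goal.

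So each PPM is a wrong "no plan", followed by a trace. Suppose every step of that trace used a previously observed version with $L\subseteq x\subseteq U$. By Lemma 1 the learned model would reproduce the trace exactly, and the planner would have found a plan. Hence some version is either observed for the first time or has its set $U-L$ enlarged. That set never shrinks and lies in $F_a$, so this happens at most $1+Pm^n$ times for each of the at most $B_mA$ versions. $\square$

When all goals are reachable, every teacher query follows a PPM, so the same bound holds for queries.

### Example

Take one object $\mathbf o$, unary predicates $Q_1,\dots,Q_P$, and one action $a(X)$ that adds $Q_1(X)$ and has no preconditions or deletions. The teacher always gives a one-step trace.

The first episode starts from the empty state with goal $Q_1(\mathbf o)$. It costs a PPM and leaves $L=U=\emptyset$. For $j=2,\dots,P$, episode $j$ starts from $\{Q_j(\mathbf o)\}$ with goal $Q_1(\mathbf o)\wedge Q_j(\mathbf o)$. Since $Q_j(X)\notin U$, the learned action forgets this fluent, and the learner again answers "no plan". It makes $P$ mistakes, against the bound $P+1$ of Theorem 1.

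## Learning without Action-Versions

If we may choose the learner, the proof needs neither versions nor monotonicity.

### The Cost of Versions

The factor $B_m$ is a real cost of Algorithm 1. Consider one action with preconditions $R_1(X_1),\dots,R_m(X_m)$ whose only effect is to add $\mathit{Done}(X_1)$. For each equality pattern, choose objects $\mathbf o_1,\dots,\mathbf o_m$ with that pattern. Present the initial state $\{R_i(\mathbf o_i):i\le m\}$ and the goal $\mathit{Done}(\mathbf o_1)$. The only applicable grounding belongs to an unobserved version, so Algorithm 1 makes $B_m$ mistakes, although $APm^n=m(m+1)$.

### Prior Work on Consistent Models

Keeping an extremal consistent hypothesis and bounding the length of the resulting chain is the idea behind the closure algorithm (see Helmbold, Sloan, & Warmuth 1990). Mehta, Tadepalli, & Fern (2011) use a dual idea for planning, keeping a most general transition relation. For grounded actions, the largest consistent precondition and effect sets appear in Stern & Juba (2017) and Aineto & Scala (2024). For schemas, Juba, Le, & Stern (2021) handle repeated objects by a separate extension of their algorithm. Our observation is that consistent *lists* are closed under union even when objects repeat.

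### Learning with Traces and Experience

View a model as the set of its at most $3APm^n$ list entries, so that unions are taken list by list. A model *explains* a transition $\langle s,a\sigma,s'\rangle$ if it makes $a\sigma$ applicable in $s$ with successor $s'$. Equivalently,

$$\mathrm{PRE}\sigma\subseteq s,\qquad s'\cap\mathrm{DEL}\sigma=\emptyset,\qquad s'\subseteq s\cup\mathrm{ADD}\sigma\subseteq s'\cup\mathrm{DEL}\sigma. \tag{1}$$

> **Algorithm 2** STRIPS-UnionLearn
>
> In each episode:
>
> 1. Let $H$ be the union of all models that explain every stored transition.
> 2. If the planner finds a plan in $H$, execute it until it ends or an action fails, and store the successful transitions.
> 3. Otherwise answer "no plan", query the teacher, and store the transitions of any trace returned.

**Theorem 2.** *STRIPS-UnionLearn makes at most $3APm^n$ PPMs, whether or not $m$ and $n$ are constant.*

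*Proof.* Substitution commutes with union, so the conditions (1) are preserved under unions of models. Thus $H$ explains every stored transition. It also contains the true model, and it can only shrink.

Each PPM stores a transition that $H$ does not explain. For a wrong "no plan", the trace contains one because the planner is complete. For a faulty plan, take the first step that departs from the prediction of $H$. That step succeeds, since the preconditions in $H$ include the true ones, and so it is stored. Hence each PPM removes at least one of the at most $3APm^n$ entries of $H$. $\square$

The model $H$ can be computed in time polynomial in $APm^n$ and the size of the stored data. With each condition ranging over all stored transitions of $a$, its lists are

$$\begin{aligned}
\mathrm{PRE}_H&=\{f\in F_a: \text{always } f\sigma\in s\},\\
\mathrm{DEL}_H&=\{f\in F_a: \text{always } f\sigma\notin s'\},\\
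\mathrm{ADD}_H&=\{f\in F_a: \text{always } f\sigma\in s'\cup\mathrm{DEL}_H\sigma\}.
\end{aligned}$$

Indeed, by (1) these lists contain those of every model that explains the data, including the true model. They also satisfy (1) themselves. The inclusions $s'\subseteq s\cup\mathrm{ADD}_H\sigma$ and $s\subseteq s'\cup\mathrm{DEL}_H\sigma$ are inherited from the true lists, and the rest hold by definition.

Unlike Algorithm 1, this learner may return a faulty plan, and it learns from its own executions. The bound counts those faulty plans.

## Conclusions

The theorem of Walsh and Littman follows from the identity $\hat a(x)=a(x\cap U)$ and the classical count for conjunctions. If the learner may be changed, closure of consistent schemas under union is enough, and the bound holds with the absolute constant 3.
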